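# Exact Regret of Logistic Regression Through the Large-Weight Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who knows $T$ feature vectors predicts their binary labels one at a time under logarithmic loss, and competes with all logistic experts whose $d$-dimensional weight vector has norm at most $R$. For random features on the sphere and $R$ at least of order $T\log T$, Drmota, Jacquet, Wu and Szpankowski placed the average minimax regret between about $(d-1)\log T$ and $(d+1)\log T$. For every fixed $d\ge2$, we determine the regret up to an additive error that decays like a power of $T$, simultaneously for all $1\le R\le\infty$. For $d\ge3$ and $R\to\infty$ it equals $(d-1)\log T+\log\Phi(R/T)+o(1)$, where the profile $\Phi$ is an integral of expectations over a Poisson process. On the circle it equals $\log T+\log\log\min(R,T)-\frac12\log3+o(1)$. The main theorem also covers probit experts and nonuniform features on the sphere or in the ball. The proof combines a change of measure in the Shtarkov sum with Laplace and Poisson approximations and the geometry of hyperplane arrangements.

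**Keywords:** Online learning, minimax regret, Shtarkov sum, Poisson approximation, discrete geometry

## 1. Introduction

For a smooth class with a fixed compact parameter set, the minimax regret under logarithmic loss is known up to $o(1)$ (Rissanen, 1996). Logistic regression leaves this setting when its weights grow with the number of rounds. Once the two are comparable, an expert is uncertain about only a bounded number of labels, and the likelihood has no Gaussian approximation. We obtain an asymptotically exact formula that holds below, inside and above this critical range.

The game has $T$ rounds, and the features $x_1,\dots,x_T\in\mathbb R^d$ are announced at the start. In round $t$ the learner chooses a distribution on $\{-1,1\}$, sees the label $y_t$, and pays minus the logarithm of the probability given to $y_t$. The expert with weight $w$ gives the label sequence $y$ the probability
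$$L_y(w)=\prod_{t=1}^Tp(y_t\langle w,x_t\rangle),$$
where $p(m)=1/(1+e^{-m})$ in the logistic case. The regret is the learner's total loss minus that of the best expert in $B_R=\{w:\|w\|\le R\}$. By Shtarkov (1987), its value for the best learner and the worst labels is
$$r^R=\log S^R,\qquad S^R=\sum_{y\in\{-1,1\}^T}\ \sup_{w\in B_R}L_y(w).\tag{1}$$
We study the *fixed-design minimax regret* $r^R$ and the *Shtarkov sum* $S^R$ for i.i.d. features.

### 1.1. Related Work

Regret bounds that depend on $R$ appear in Foster et al. (2018) and Shamir (2020). Jacquet et al. (2021) found the constant term for categorical features. For fixed designs, bounds of order $d\log T$ without any norm constraint were proved by Drmota et al. (2024) and Qian et al. (2024). Chardon et al. (2026) sharpened them to $S^\infty\le\sum_{j\le d}\binom Tj$.

Our starting point is Drmota et al. (2026a). For logistic experts and uniform features on the sphere, their Theorems 5 and 6 give
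$$c\,T^{d-1}(\log T)^{-(d-1)}\le \mathbf ES^R\le C\,T^{d+1}(\log T)^{3(d-1)}\qquad(R\ge T),$$
$$(d-1)\log T-O\Big(\frac{\log T}{\log\log T}\Big)\le\mathbf Er^R\le(d+1)\log T+O(\log\log T)\qquad(R\ge CT\log T).$$

The closest later work is Drmota et al. (2026b), which extends Drmota et al. (2025). For uniform features in the ball, logistic-like or probit experts, $d\ge2$ and $1\le R=O(T/\log^{4.5}T)$, it proves
$$\mathbf Er^R=\tfrac d2\log T+\tfrac{d-2}2\log R+O(\log\log T).$$
That paper finds the exact constant for a Shtarkov sum with a Gaussian penalty, and loses the $\log\log T$ in returning to the constraint $\|w\|\le R$. Together, these results leave the coefficient of $\log T$ between $d-1$ and $d$ for $R\ge T$. They also leave open the constant term for growing $R$ and the shape of the transition.

### 1.2. Summary of Contributions

Theorems 5 and 6 settle these questions. In the setting of Drmota et al. (2026a) they give the following.

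**Theorem 1 (Informal)** *Consider logistic experts and uniform features on the sphere. Let $T\to\infty$ and $R\to\infty$ in any manner, with $R=\infty$ allowed.*

(i) *For $d\ge3$,*
$$\mathbf Er^R=(d-1)\log T+\log\Phi(R/T)+o(1).$$
*The profile satisfies $\Phi(\rho)\sim c_d\rho^{d/2-1}$ as $\rho\to0$, with $c_d$ explicit, and $\Phi(\infty)-\Phi(\rho)\asymp1/\rho$ for $\rho\ge1$.*

(ii) *For $d=2$,*
$$\mathbf Er^R=\log T+\log\log\min(R,T)-\tfrac12\log3+o(1).$$

(iii) *The same formulas hold for $\log\mathbf ES^R$, and for $r^R$ itself with probability tending to one.*

Thus for $d\ge3$ the norm constraint changes the regret by $o(1)$ if and only if $R/T\to\infty$. The dimension is fixed throughout, and we do not optimize the exponent in the error term.

We write the Shtarkov sum as an integral of the expected ratio between the supremum and the integral of the likelihood. Dieker and Yakir (2014) use this kind of change of measure for Pickands' constants. We then approximate the ratio by Laplace's method for small weights, and by a Poisson model for weights of order $T$. Poisson limits of likelihoods are familiar from nonregular estimation (Ibragimov and Has'minskii, 1981). For larger weights we refine the splitable sequences of Drmota et al. (2024, 2026a) and the hyperplane arrangement bound of Chardon et al. (2026).

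## 2. Main Results

After stating the assumptions, we show how quickly the Shtarkov sum saturates. We then introduce the change of measure and the two terms of our formula, and state the main theorems.

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $du$ for its surface measure, and $a\wedge b=\min(a,b)$. Throughout, $d\ge2$ and $T$ is large. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $d$, on $p$ and on the feature law. They never depend on $T$, $R$ or $w$.

**Assumptions.** Call $V:\mathbb R\to\mathbb R$ *tame* if, for some $c,C>0$, we have $|V(m)|\le Ce^{-cm}$ for $m\ge0$ and $|V(m)|\le C(1+|m|)^C$ for $m\le0$.

**(A1)** The link $p:\mathbb R\to(0,1)$ satisfies $p(m)+p(-m)=1$. The loss $\ell=-\log p$ is convex and $C^3$, and $\ell,\ell',\ell'',\ell'''$ are tame.

**(A2)** The features are i.i.d. on $\mathcal X=\mathbb S$ or $\mathcal X=B_1$. They have a positive Lipschitz density $f$ with respect to surface measure or volume, respectively.

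The logistic and probit links satisfy (A1). Since $\ell$ is positive, convex and tends to zero, $\ell'<0$. Also $p(-m)\le\ell(m)$. Hence $p$ is the distribution function of a symmetric law with exponential tails, and $p(m)|V(m)|\le Ce^{-c|m|}$ for every tame $V$. Differentiation gives
$$p(m)\ell'(m)=-p'(m),\qquad p(m)\ell''(m)+p(-m)\ell''(-m)=\iota(m):=\ell'(m)\ell'(-m).\tag{2}$$
Both $p'$ and $\iota$ are positive, even and exponentially decaying.

Changing the sign of a feature only permutes the terms of (1). We therefore replace $f$ by its even part and assume from now on that $f$ is even.

For $u\in\mathbb S$, write a feature as $x=su+\sqrt{1-s^2}\,z$ with $z\in\mathcal X\cap u^\perp$. The law of $(s,z)$ is
$$(1-s^2)^\alpha f(x)\,ds\,dz,\tag{3}$$
where $\alpha=(d-3)/2$ for the sphere and $\alpha=(d-1)/2$ for the ball. Here $dz$ is surface measure or volume on $\mathcal X\cap u^\perp$, and counting measure when that set has two points. Put $\nu_u(dz)=f(z)\,dz$. From (3), uniformly in $u$, $a>0$ and $\tau\ge0$,
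$$\mathbf P(|\langle u,x\rangle|\le a)\le Ca,\qquad \mathbf Ee^{-\tau|\langle u,x\rangle|}\le C/(1+\tau).\tag{4}$$

**Splitable Sequences and Saturation.** A sequence $y$ is *splitable* if some $w$ satisfies $y_t\langle w,x_t\rangle>0$ for all $t$. In that case $\sup_{\mathbb R^d}L_y=1$. Almost surely any $d$ features are linearly independent, and then the set $\mathcal{SP}$ of splitable sequences has size (Cover, 1965)
$$M_d(T)=2\sum_{i<d}\binom{T-1}i\sim\frac{2T^{d-1}}{(d-1)!}.$$

**Lemma 2** *We always have $1\le S^R\le S^\infty\le(T+1)^d$. For $0<R<\infty$,*
$$\mathbf E\sum_{y\notin\mathcal{SP}}\sup_{\|w\|>R}L_y(w)=O(T^d/R),\qquad \mathbf E\sum_{y\in\mathcal{SP}}\Big(1-\sup_{B_R}L_y\Big)=O(T^d/R).\tag{5}$$
*For $T\le R<\infty$, we have $\mathbf E[S^\infty-S^R]\asymp T^d/R$.*

**Proof** For a set $I$ of $d$ indices, let $X_I$ be the matrix with rows $x_t$, $t\in I$, and let $\mu_I$ be its least singular value. If $\mu_I\le a$, some row is within $\sqrt d\,a$ of the span of the others. So (4) gives $\mathbf P(\mu_I\le a)\le Ca$.

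*Nonsplitable sequences.* Let $\zeta_t$ be i.i.d. with distribution function $p$, independent of the features. The hyperplanes $\langle w,x_t\rangle=\zeta_t$ define the cells
$$\mathcal C_y=\{w:\ y_t(\langle w,x_t\rangle-\zeta_t)>0\text{ for all }t\},$$
and $L_y(w)=\mathbf P_\zeta(w\in\mathcal C_y)$. At most $\sum_{j\le d}\binom Tj\le(T+1)^d$ cells are nonempty, which bounds $S^\infty$. Also $S^R\ge\sum_yL_y(0)=1$.

If $\mathcal C_y$ is unbounded, some $v\ne0$ has $y_t\langle v,x_t\rangle\ge0$ for all $t$. The features giving equality are linearly independent, so a perturbation of $v$ makes all the inequalities strict. Hence nonsplitable sequences have bounded cells.

A bounded cell not contained in $B_R$ has a vertex $X_I^{-1}\zeta_I$ outside $B_R$. Almost surely each vertex is adjacent to $2^d$ cells. Since $\sup_{\|w\|>R}L_y(w)\le\mathbf P_\zeta(\mathcal C_y\not\subset B_R)$, the first expectation in (5) is at most
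$$2^d\binom Td\,\mathbf P\big(\mu_I\le\|\zeta_I\|/R\big)=O(T^d/R).$$

*Splitable sequences.* Let $\gamma_yu_y$, with $\gamma_y>0$ and $u_y\in\mathbb S$, be the point of $\operatorname{conv}\{y_tx_t\}$ nearest to the origin. Then $y_t\langle u_y,x_t\rangle\ge\gamma_y$ for all $t$, so $u_y$ determines $y$.

By Carathéodory's theorem in the supporting hyperplane, $\gamma_yu_y$ lies in the convex hull of $d$ of the points, indexed by a set $I_y$. It is also the nearest point of this smaller hull. Thus $I_y$ and the labels on $I_y$ determine $y$. Moreover $\mu_{I_y}\le\sqrt d\,\gamma_y$, and therefore
$$\mathbf E\,\#\{y\in\mathcal{SP}:\gamma_y\le a\}\le CT^da.\tag{6}$$
Now
$$1-L_y(Ru_y)\le d\,p(-R\gamma_y)+\sum_{t\notin I_y}p(-R|\langle u_y,x_t\rangle|).$$
Summed over $y$, the first term has mean $O(T^d/R)$, by (6) and the exponential tail of $p$.

If $t\notin I_y$, deleting the $t$th point does not change $u_y$. So $u_y$ is one of at most $M_d(T-1)$ directions determined by the other features, which are independent of $x_t$. By (4), the remaining terms have total mean $O(TM_d(T-1)/R)$. This proves (5), and with it the upper bound on $\mathbf E[S^\infty-S^R]$.

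*Lower bound.* For $y\in\mathcal{SP}$ and $w\in B_R$ we have $\min_ty_t\langle w,x_t\rangle\le\langle w,\gamma_yu_y\rangle\le R\gamma_y$. Hence
$$S^\infty-S^R\ge p(-1)\,\#\{y\in\mathcal{SP}:\gamma_y\le1/R\}.$$
Given $I$, let $\gamma u$ be the point of the affine hull of $\{x_t\}_{t\in I}$ nearest to the origin, with $u\in\mathbb S$. Call $I$ *good* if this point lies in their convex hull, $0<\gamma\le1/R$, and $|\langle u,x_t\rangle|>1/R$ for $t\notin I$. Then $y_t=\operatorname{sign}\langle u,x_t\rangle$ defines a splitable sequence with $\gamma_yu_y=\gamma u$. This sequence determines $I=\{t:y_t\langle u_y,x_t\rangle=\gamma_y\}$. It remains to show that $I=\{1,\dots,d\}$ is good with probability at least $c/R$.

Fix unit vectors $e_1,\dots,e_d$ forming a regular simplex centered at the origin. Suppose each $x_t$ lies in a small fixed neighborhood of $e_t$. By continuity, $\gamma u$ lies in their convex hull, and this hull has $(d-1)$-volume at least $c$. Consequently
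$$\gamma\le C|\det X_I|\le C\operatorname{dist}(x_d,H),\qquad H=\operatorname{span}(x_1,\dots,x_{d-1}).$$
With probability at least $c$, the first $d-1$ features are so close to their targets that $H$ passes well inside the neighborhood of $e_d$. By (3), $x_d$ then falls in that neighborhood and within $1/(CR)$ of $H$ with probability at least $c/R$. Given these $d$ features, the condition on the others has probability at least $(1-C/R)^T\ge c$. ■

**Change of Measure.** For a function $F\ge0$ on a set $K$, define
$$Q_K(F)=\frac{\sup_Ke^{-F}}{\int_Ke^{-F}},$$
with value zero if the integral is infinite. For $R<\infty$, exchanging sum and integral gives
$$S^R=\int_{B_R}q_R(w)\,dw,\qquad q_R(w)=\sum_yL_y(w)\,Q_{B_R}(-\log L_y).\tag{7}$$
Thus $q_R(w)$ is the mean of the ratio $Q$, given the features, when the labels are drawn from expert $w$. With features and labels both random, the signed features $\bar x_t=y_tx_t$ are i.i.d. with density $2p(\langle w,\bar x\rangle)f(\bar x)$.

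We bound $Q$ by a standard shrinking argument, used for example in Foster et al. (2018).

**Lemma 3** *Let $F\ge0$ be finite and convex on a convex set $K\subset\mathbb R^d$. If $K'\subset K$ has volume $|K'|>0$ and $\sup_{K'}F-\inf_KF\le\Delta$, then $Q_K(F)\le e(1+\Delta)^d/|K'|$.*

**Proof** Take $h\in K$ and $\theta=1/(1+\Delta)$. On the set $(1-\theta)h+\theta K'\subset K$, convexity gives $F\le F(h)+1$. Hence $\int_Ke^{-F}\ge\theta^d|K'|e^{-F(h)-1}$. Take the supremum over $h$. ■

**The Fisher Term.** Define
$$\mathcal I(w)=\mathbf E[\iota(\langle w,x\rangle)xx^\top],\qquad J(R)=(2\pi)^{-d/2}\int_{B_R}\sqrt{\det\mathcal I(w)}\,dw,$$
$$A_u=\iint\iota(m)(mu+z)(mu+z)^\top dm\,\nu_u(dz),\qquad\kappa=(2\pi)^{-d/2}\int_{\mathbb S}\sqrt{\det A_u}\,du.$$
The matrix $A_u$ is block diagonal with respect to $u$ and $u^\perp$, and its eigenvalues lie in $[c,C]$.

For the logistic link, $\int\iota=1$ and $\int m^2\iota(m)\,dm=\pi^2/3$. With $\omega_d=2\pi^{d/2}/\Gamma(d/2)$, uniform features on the sphere then give
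$$\kappa=\frac{\pi\,\omega_d}{\sqrt3\,(d-1)^{(d-1)/2}}\Big(\frac{\omega_{d-1}}{2\pi\omega_d}\Big)^{d/2}.$$
For $d=2$ this equals $1/\sqrt3$. The next lemma adapts the determinant estimate of Drmota et al. (2026b, Proposition 3) to (A2).

**Lemma 4** *Let $w=\tau u$ with $u\in\mathbb S$ and $\tau>0$, and let $D=\mathrm{Id}+\tau uu^\top$. The matrix $(1+\tau)D\mathcal I(w)D$ has eigenvalues in $[c,C]$, and equals $A_u+O(1/\tau)$ for $\tau\ge1$. Consequently,*
$$J'(\tau)\asymp\tau^{d-1}(1+\tau)^{-d/2-1}\quad(\tau>0),\qquad J'(\tau)=\kappa\tau^{d/2-2}\big(1+O(1/\tau)\big)\quad(\tau\ge1).\tag{8}$$

**Proof** Use (3) and substitute $m=\tau s$. The range $|s|>1/2$ contributes an exponentially small amount. On the rest,
$$Dx=mu+z+O(|m|/\tau),\qquad(1-s^2)^\alpha f(x)=f(z)+O(|m|/\tau).$$
Integrating against $\iota$ gives the expansion, and hence the eigenvalue bounds for large $\tau$. For bounded $\tau$ they follow from $\iota>0$ and the positive definiteness of $\mathbf Exx^\top$. Since $\det D=1+\tau$, (8) follows in polar coordinates. ■

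**The Poisson Term.** For $u\in\mathbb S$ and $\beta>0$, take a Poisson process of points $(s,z)\in\mathbb R\times u^\perp$ with intensity $2p(\beta s)\,ds\,\nu_u(dz)$. It models the signed features within distance of order $1/T$ of the decision boundary of the expert $T\beta u$. Define
$$F_{u,\beta}(b,v)=\sum_{(s,z)}\ell(bs+\langle v,z\rangle)\qquad(b>0,\ v\in u^\perp),$$
$$\psi(\beta,\rho)=\beta^{d-1}\int_{\mathbb S}\mathbf E\,Q_{\{0<b\le\rho\}}(F_{u,\beta})\,du\qquad(\beta\le\rho\le\infty).$$
On compact subsets of $\{b>0\}$, the series is dominated by $\sum V(\beta s)$ for a tame $V$. It is therefore almost surely finite.

On $K_\beta=[\beta/4,\beta/2]\times\{\|v\|\le1\}$ we have
$$F_{u,\beta}\le U_\beta:=\sum_{(s,z)}\ell\big(\min(\beta s/2,\beta s/4)-1\big).$$
So Lemma 3 gives
$$Q_{\{0<b\le\rho\}}(F_{u,\beta})\le C\beta^{-1}(1+U_\beta)^d.\tag{9}$$
Each cumulant of $U_\beta$ is $O(1/\beta)$. Thus $\psi$ is bounded, uniformly in $\rho$, for $\beta$ in a compact subset of $(0,\infty)$. For $0<\rho<\infty$ set
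$$\Psi(\rho)=\int_0^\rho\Big(\psi(\beta,\rho)-\kappa\beta^{d/2-2}\mathbf 1_{\{\beta\le1\}}\Big)d\beta.$$
Lemma 8 below shows that this integral converges absolutely at zero. The function $\Psi$ does not depend on $T$.

**Summary of Main Theorems.** The first theorem gives one formula for all radii.

**Theorem 5** *Assume (A1) and (A2), and fix $d\ge2$. The limit $\Psi(\infty)=\lim_{\rho\to\infty}\Psi(\rho)$ is finite, and $\Psi(\infty)-\Psi(\rho)\asymp1/\rho$ for $\rho\ge1$. Put*
$$\Lambda(T,R)=T^{d/2}J(R\wedge T)+T^{d-1}\Psi(R/T),\qquad1\le R\le\infty.$$
*Then $\Lambda(T,R)\asymp T^{d/2}J(R\wedge T)$, and there is $\varepsilon=\varepsilon(d,p)\in(0,1/2)$ such that*
$$\sup_{1\le R\le\infty}\mathbf E\left|\frac{S^R}{\Lambda(T,R)}-1\right|=O(T^{-\varepsilon}),\qquad\mathbf E\sup_{1\le R\le\infty}\big|r^R-\log\Lambda(T,R)\big|=O(T^{-\varepsilon}).$$

The second theorem describes the transition.

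**Theorem 6** *Assume (A1) and (A2).*

(i) *Let $d\ge3$, and put $\Phi(\rho)=\int_0^\rho\psi(\beta,\rho)\,d\beta$ for $0<\rho<\infty$. This function is positive and nondecreasing, with limit*
$$\Phi(\infty)=\frac2{(d-1)!}+\int_0^\infty\psi(\beta,\infty)\,d\beta,\tag{10}$$
*where the integral is positive and finite. It satisfies*
$$\Phi(\rho)=\frac{2\kappa}{d-2}\rho^{d/2-1}\big(1+O(\rho^{1/3})\big)\quad(\rho\le1),\qquad\Phi(\infty)-\Phi(\rho)\asymp\frac1\rho\quad(\rho\ge1).$$
*Uniformly for $1\le R\le\infty$,*
$$\mathbf Er^R=(d-1)\log T+\log\Phi(R/T)+O(T^{-\varepsilon}+R^{-1/2}).$$

(ii) *Let $d=2$. Then $\Psi$ is bounded and $j_0=\lim_{R\to\infty}(J(R)-\kappa\log R)$ exists. Uniformly for $C\le R\le\infty$,*
$$\mathbf Er^R=\log T+\log\big(\kappa\log(R\wedge T)+j_0+\Psi(R/T)\big)+O(T^{-\varepsilon}+R^{-1}).$$

The first term of (10) counts the splitable sequences. For $d\ge3$ they therefore carry a limiting fraction of $S^\infty$ that is strictly between zero and one. For $d=2$ the fraction tends to zero.

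## 3. Analysis

We begin with a Laplace approximation that applies both to the sample and to the Poisson model. We then evaluate (7) in three ranges of the weight.

### 3.1. Laplace Approximation for a Random Loss

Let $\lambda\ge1/2$. Let the points $(m_i,\xi_i)\in\mathbb R\times\mathbb R^d$ form either a finite i.i.d. sample or a Poisson process, with $\|\xi_i\|\le1+|m_i|$. Assume that
$$\mathbf E\sum_i|V(m_i)|\le C_V\lambda\quad\text{for every tame }V.\tag{11}$$
Powers of tame functions are tame. So if $X=\sum_iW(m_i,\xi_i)$ and $|W|$ is bounded by a tame function of $m$, then
$$\mathbf E|X-\mathbf EX|^k=O(\lambda^{k/2})\quad\text{for each fixed even }k.\tag{12}$$
For a sample, this follows from the inequality of Rosenthal (1970) for independent centered variables,
$$\mathbf E\Big|\sum Z_i\Big|^k\le C_k\Big[\Big(\sum\mathbf EZ_i^2\Big)^{k/2}+\sum\mathbf E|Z_i|^k\Big].$$
For a Poisson process, it holds because the $j$th cumulant of $X$ is $\mathbf E\sum_iW(m_i,\xi_i)^j=O(\lambda)$.

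**Lemma 7** *Let $F(h)=\sum_i\ell(m_i+\langle h,\xi_i\rangle)$. Suppose that $\mathbf E\nabla F(0)=0$ and $\mathbf E\nabla^2F(0)=\lambda A$, where $A$ has eigenvalues in $[c,C]$. Let $K$ be a deterministic convex set on which $F$ is finite. Suppose $K$ contains $0$ and an open ball of radius $1/2$ centered in $B_1$. Then*
$$\mathbf EQ_K(F)^2=O(\lambda^d).$$
*If also $K\supset B_{\lambda^{-1/3}}$, then*
$$\mathbf E\Big|Q_K(F)-\sqrt{\det(\lambda A/2\pi)}\Big|=O(\lambda^{d/2-1/3}).$$

**Proof** By (11), the series for $F$ and its first three derivatives converge uniformly on $B_{1/2}$ almost surely. Let $U=\sum_iV(m_i)$ for the tame function
$$V(m)=(1+|m|)^3\sup\big\{\ell(m')+|\ell'''(m')|:\ |m'-m|\le(1+|m|)/2\big\}.$$
On $B_{1/2}$, both $F$ and the norm of its third derivative are at most $U$. By (11) and (12), every fixed moment of
$$Y=1+U/\lambda+\lambda^{-1/2}\big(\|\nabla F(0)\|+\|\nabla^2F(0)-\lambda A\|\big)$$
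is $O(1)$. Put
$$G(k)=F(k/\sqrt\lambda)-F(0),\qquad G_0(k)=\lambda^{-1/2}\langle\nabla F(0),k\rangle+\tfrac12\langle k,Ak\rangle.$$
Taylor's formula gives $|G(k)-G_0(k)|\le Y\lambda^{-1/2}(\|k\|^2+\|k\|^3)$ for $\|k\|\le\sqrt\lambda/2$.

Fix a large constant $C_0$. Whenever $C_0Y\le\sigma\le\lambda^{1/8}$, we obtain
$$|G-G_0|\le\sigma^4\lambda^{-1/2}\le1\ \text{ on }B_\sigma,\qquad G(k)\ge c\sigma\|k\|\ \text{ for }\|k\|\ge\sigma.\tag{13}$$
For the second bound, note that $G\ge G_0-1\ge c\sigma^2$ on the boundary of $B_\sigma$. Convexity and $G(0)=0$ extend this outward.

By convexity of $K$, the set $K\cap B_a$ contains an open ball of radius $a/3$ for $0<a\le1$. We apply Lemma 3 in two cases.

- If $C_0Y\le\lambda^{1/8}$, take $\sigma=C_0Y$ and $K'=K\cap B_{\sigma/\sqrt\lambda}$. By (13) we may use $\Delta=C\sigma^2$, so $Q_K(F)\le CY^d\lambda^{d/2}$.
- Otherwise take $K'=K\cap B_{1/2}$ and $\Delta=\lambda Y$. Then $Q_K(F)\le C(\lambda Y)^d\le CY^{5d}\lambda^{d/2}$.

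This proves the first claim.

For the second, take $\sigma=\lambda^{1/24}$ and suppose $C_0Y\le\sigma$. Then $B_\sigma\subset\sqrt\lambda K$, the minimizer of $G_0$ lies in $B_{\sigma/2}$, and $\min G_0\le0$. From (13),
$$\inf_{\sqrt\lambda K}G=\min G_0+O(\lambda^{-1/3}),\qquad\int_{\sqrt\lambda K}e^{-G}=\frac{e^{-\min G_0}}{\sqrt{\det(A/2\pi)}}\Big(1+O\big(\lambda^{-1/3}+e^{-c\sigma^2}\big)\Big).$$
This is the required approximation on the event $C_0Y\le\sigma$. The complement has probability $O(1/\lambda)$ by Markov's inequality. By the first claim and Cauchy–Schwarz, it contributes $O(\lambda^{d/2-1/2})$. ■

### 3.2. Proof of Theorem 5

#### 3.2.1. Small Weights

**Lemma 8** (i) *For $1\le R_0\le R<\infty$ with $R_0\le T$,*
$$\mathbf E\Big|\int_{B_{R_0}}q_R-T^{d/2}J(R_0)\Big|=O\big((R_0/T)^{1/3}\,T^{d/2}J(R_0)\big).$$
(ii) *For $0<\beta_0\le\rho\le\infty$ with $\beta_0\le1$,*
$$\int_0^{\beta_0}\big|\psi(\beta,\rho)-\kappa\beta^{d/2-2}\big|\,d\beta=O(\beta_0^{d/2-2/3}).$$

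**Proof** (i) Draw the labels from $w=\tau u\in B_{R_0}$. With $D$ as in Lemma 4, set
$$m_t=\langle w,\bar x_t\rangle,\qquad\xi_t=D\bar x_t=\bar x_t+m_tu,\qquad\lambda=\frac T{1+\tau},\qquad K=D^{-1}(B_R-w).$$
Then $F(h)=-\log L_y(w+Dh)$, and $Q_{B_R}(-\log L_y)=Q_K(F)/(1+\tau)$.

We check the hypotheses of Lemma 7. Condition (11) follows from (4). Pairing $\bar x$ with $-\bar x$ and using (2) gives $\mathbf E\nabla F(0)=0$ and $A=(1+\tau)D\mathcal I(w)D$, whose eigenvalues Lemma 4 controls. Since $\|D\|=1+\tau\le2R$, the set $K$ contains the ball of radius $1/2$ around $-D^{-1}w\in B_1$.

Let $g(w)=\sqrt{\det(T\mathcal I(w)/2\pi)}\asymp\lambda^{d/2}/(1+\tau)$ and $\eta=(2R_0/T)^{1/3}\ge\lambda^{-1/3}$. If $\tau\le(1-2\eta)R_0$, then $K\supset B_\eta$. Lemma 7 thus gives
$$\mathbf E|q_R(w)-g(w)|\le Cg(w)\big(\eta+\mathbf 1_{\{\tau>(1-2\eta)R_0\}}\big).$$
The integral of $g$ over $B_{R_0}$ is $T^{d/2}J(R_0)$. By (8), the shell in the indicator carries a fraction $O(\eta)$ of it.

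(ii) For $\beta<\beta_0$ use
$$m=\beta s,\qquad\xi=mu+z,\qquad\lambda=1/\beta,\qquad h=(b/\beta-1)u+v.$$
The points $(m,z)$ have intensity $2\lambda p(m)\,dm\,\nu_u(dz)$, so (11) holds. By (2) and symmetry, the mean gradient vanishes and $A=A_u$.

The domain is $K=\{h:-1<\langle h,u\rangle\le\rho/\beta-1\}$. It contains $0$ and the open ball of radius $1/2$ around $-u/2$. Since $db\,dv=\beta\,dh$, Lemma 7 gives
$$|\psi(\beta,\rho)-\kappa\beta^{d/2-2}|\le C\beta^{d/2-2}\big(\beta^{1/3}+\mathbf 1_{\{\beta(1+\beta^{1/3})>\rho\}}\big).$$
The indicator vanishes for $\beta\le\beta_0/(1+\beta_0^{1/3})$. Integration proves the claim. ■

#### 3.2.2. Critical Weights

Put $N=T^\delta$, where $\delta>0$ is sufficiently small in terms of $d$ and $p$. In the notation $N^{O(1)}$, the exponent depends only on $d$ and $p$, and not on $\delta$.

**Lemma 9** *Uniformly for $1/N\le\beta_0\le\rho\le N$ and $R=\rho T$,*
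$$\mathbf E\Big|\int_{\beta_0T<\|w\|\le R}q_R(w)\,dw-T^{d-1}\int_{\beta_0}^\rho\psi(\beta,\rho)\,d\beta\Big|\le T^{d-3/2}N^{O(1)}.$$

**Proof** Draw the labels from $w=T\beta u$, where $\beta_0\le\beta\le\rho$. Write $\bar x_t=(s_t/T)u+\theta_tz_t$ with $\theta_t=\sqrt{1-s_t^2/T^2}$. The *sample model* consists of
$$F(b,v)=-\log L_y(Tbu+v)=\sum_t\ell(bs_t+\theta_t\langle v,z_t\rangle),\qquad K=\{b^2+\|v\|^2/T^2\le\rho^2\}.$$
Here $Q_K(F)=T\,Q_{B_R}(-\log L_y)$. The *Poisson model* consists of $F=F_{u,\beta}$ and $K=\{0<b\le\rho\}$. In it we set all $\theta=1$.

By (3), on $|s|\le N^6$ the intensity of the sample points $(s_t,z_t)$ is
$$\big(1+O(N^6/T)\big)\,2p(\beta s)\,ds\,\nu_u(dz).\tag{14}$$
In either model define
$$W=[N^{-2},\rho]\times\{\|v\|\le6N^3\},\qquad F_0(b,v)=\sum_{|s|\le N^6}\ell(bs+\langle v,z\rangle),\qquad\Xi=Q_W(F_0)\wedge N^{d+2}.$$
Steps 1–3 show that, in both models,
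$$\mathbf E|Q_K(F)-\Xi|\le N^{O(1)}/T.\tag{15}$$

*Step 1: a good event.* Define $U_\beta$ by the same formula in both models. With probability $1-O(T^{-2})$, all of the following hold.

(a) $U_\beta\le CN$.

(b) At most $CN^6$ points have $|s|\le N^6$, none has $s<-N^6$, and $\sum_{s>N^6}\ell(s/(2N^2))\le1/T$.

(c) For every unit vector $e\in u^\perp$, at least $cN^2$ points have $0<s\le N^2$ and $\langle e,z\rangle\le-1/2$.

For (a), condition (11) holds with $m=\beta s$ and $\lambda=N$, so we apply (12) with large $k$. The first part of (b) is a Chernoff bound. The other two parts follow from Markov's inequality, since the relevant means are $O(Te^{-cN^4})$.

For (c), take a $1/4$-net $\{e_j\}$ of bounded size on the unit sphere of $u^\perp$. Each set $\{0<s\le N^2,\ \|z-e_j\|\le1/4\}$ has intensity at least $cN^2$. Apply a Chernoff bound to each of these sets, and choose $e_j$ within $1/4$ of $-e$.

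In both models $K_\beta\subset K\cap W$, and $F,F_0\le U_\beta$ on $K_\beta$. By Lemma 3, both $Q_K(F)$ and $Q_W(F_0)$ are at most $CN(1+U_\beta)^d$. This bound has second moment $N^{O(1)}$. By Cauchy–Schwarz, the bad event contributes at most $N^{O(1)}/T$ to (15).

In Steps 2 and 3 we work on the good event. There $\Xi=Q_W(F_0)$, by (a).

*Step 2: restricting the domain.* The points in (c) have $\theta\ge2/3$. Hence
$$F(b,v)\ge cN^2\,\ell\big(N^2\max(b,0)-\|v\|/3\big).$$
On $K\setminus W$, either $b<N^{-2}$, or $b\le N$ and $\|v\|>6N^3$. In both cases the argument of $\ell$ is at most $1-\|v\|/6$. By convexity, $\ell(1-a)\ge\ell(1)+|\ell'(1)|a$, so $F\ge cN^2(1+\|v\|)$ there.

The supremum and the integral of $e^{-F}$ over $K\setminus W$ are therefore $O(Ne^{-cN^2})$. By (a), over $K_\beta$ both are at least $ce^{-CN}/N$. Thus $Q_K(F)=(1+O(1/T))\,Q_{K\cap W}(F)$.

*Step 3: simplifying the loss and the boundary.* On $W$, a point with $s>N^6$ has $bs+\theta\langle v,z\rangle\ge s/(2N^2)$. By (b), such points contribute at most $1/T$ to $F$.

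The remaining $O(N^6)$ points have arguments of size $O(N^7)$, and $1-\theta\le N^{12}/T^2$. Since $\ell'$ is tame, $|F-F_0|\le N^{O(1)}/T$ on $W$, and $F_0$ is $N^{O(1)}$-Lipschitz there.

In the Poisson model $K\cap W=W$. In the sample model $K\cap W$ contains
$$W'=W\cap\{b\le\rho-36N^7/T^2\}.$$
The affine compression in $b$ that maps $W$ onto $W'$ moves each point by $O(N^7/T^2)$ and has Jacobian $1-O(N^8/T^2)$. So the suprema of $e^{-F_0}$ over $W'$, $K\cap W$ and $W$ agree up to relative error $N^{O(1)}/T$, and so do the integrals. This proves (15).

*Step 4: comparing the models.* The variable $\Xi$ is the same function, in both models, of the points with $|s|\le N^6$. In the sample, the number of these points is binomial with success probability $a=O(N^6/T)$. This law is within $Ta^2$ of a Poisson law in total variation (Le Cam, 1960). Given their number, the points are i.i.d.

Replacing the intensity (14) by that of the Poisson model costs at most the $L^1$ distance between the intensities, which is $O(N^{12}/T)$. The two restricted processes are thus within $O(N^{12}/T)$ in total variation. Write $\Xi_w$ for $\Xi$ in the sample model. Since $0\le\Xi\le N^{d+2}$, (15) gives
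$$\big|\mathbf E\,\Xi_w-\mathbf EQ_{\{0<b\le\rho\}}(F_{u,\beta})\big|\le N^{O(1)}/T.\tag{16}$$

*Step 5: averaging over directions.* Put
$$X=\frac1T\int_{\beta_0T<\|w\|\le R}\mathbf E[\Xi_w\mid x_1,\dots,x_T]\,dw.$$
By (15), $X$ is within $T^{d-2}N^{O(1)}$ in $L^1$ of the integral of $q_R$ in the statement. By (16) and polar coordinates, $\mathbf EX$ is equally close to $T^{d-1}\int_{\beta_0}^\rho\psi(\beta,\rho)\,d\beta$.

The integrand at $w=T\beta u$ depends only on the features with $|\langle u,x_t\rangle|\le N^6/T$. The directions $u$ satisfying this for a given $x_t$ have measure $O\big(1\wedge N^6/(T\|x_t\|)\big)$. By (A2), the square of this measure has mean $O(N^{12}T^{-2}\log T)$. The logarithm is needed only for the ball in dimension two.

Let $X^{(t)}$ be the value of $X$ after resampling $x_t$. Since $\Xi_w\le N^{d+2}$ and $R\le NT$, we get $\mathbf E(X-X^{(t)})^2\le T^{2d-4}N^{O(1)}$. The inequality of Efron and Stein (1981) now gives
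$$\operatorname{Var}X\le\tfrac12\sum_t\mathbf E(X-X^{(t)})^2\le T^{2d-3}N^{O(1)}.$$
The lemma follows. ■

#### 3.2.3. Large Weights and Conclusion

Fix $\delta\le1/2$ so small that the error in Lemma 9 is at most $T^{d-1}N^{-d}$. Write $\rho=R/T$ and $Z=T^{d/2}J(R\wedge T)$. By (8),
$$cT^{d/2}(R\wedge T)^{d/2-1}\le Z\le CT^{d-1}\log T.$$
We claim that, uniformly for $1\le R\le\infty$,
$$\mathbf E|S^R-\Lambda(T,R)|=O(N^{-1/3}Z).\tag{17}$$

*The range $R\le T/N$.* Here (17) follows from (7) and Lemma 8, with $R_0=R$ and $\beta_0=\rho$.

*The range $T/N<R\le NT$.* Split (7) at radius $T/N$. By Lemmas 8(i) and 9, $S^R$ is within $O(N^{-1/3}Z)$ in $L^1$ of
$$T^{d/2}J(T/N)+T^{d-1}\int_{1/N}^\rho\psi(\beta,\rho)\,d\beta.$$
Subtracting this from $\Lambda(T,R)$ leaves
$$T^{d-1}\int_0^{1/N}\big(\psi(\beta,\rho)-\kappa\beta^{d/2-2}\big)d\beta+T^{d/2}\int_{T/N}^{R\wedge T}\big(J'(\tau)-\kappa\tau^{d/2-2}\big)d\tau.$$
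The first term is $O(N^{-1/3}Z)$ by Lemma 8(ii). The second is $O(ZN/T)$ by (8). This proves (17) in this range.

*The range $R>NT$.* For fixed $1\le\rho_1<\rho_2<\infty$, the preceding case gives
$$\Psi(\rho_2)-\Psi(\rho_1)=\lim_{T\to\infty}T^{1-d}\,\mathbf E[S^{\rho_2T}-S^{\rho_1T}].$$
This limit is nonnegative. By Lemma 2, it lies between $c/\rho_1-C/\rho_2$ and $C/\rho_1$. Hence $\Psi$ is nondecreasing on $[1,\infty)$, has a finite limit, and satisfies $\Psi(\infty)-\Psi(\rho_1)\asymp1/\rho_1$.

For $NT<R\le\infty$, both $\mathbf E|S^R-S^{NT}|$ and $|\Lambda(T,R)-\Lambda(T,NT)|$ are therefore $O(T^{d-1}/N)=O(Z/N)$. This completes the proof of (17).

*Relative error.* Lemma 8(ii) and the boundedness of $\Psi$ on $[1,\infty]$ give $|\Psi(\rho)|\le C(\rho\wedge1)^{d/2-2/3}$. Hence $\Lambda\le CZ$.

Next apply Lemma 8(i) with both radii equal to $R\wedge c_0T$, for a small constant $c_0$. Monotonicity of $S^R$ and (8) give $\mathbf ES^R\ge cZ$. By (17), $\Lambda\asymp Z$ and
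$$\mathbf E|S^R/\Lambda(T,R)-1|=O(N^{-1/3}).\tag{18}$$

*All radii at once.* The function $\bar S(R)=\mathbf ES^R$ is continuous and nondecreasing on $[1,\infty]$, with values in $[1,(T+1)^d]$. Let $\eta=N^{-1/9}$. Choose a grid of $O(\eta^{-1}\log T)$ radii, including $1$ and $\infty$, such that $\log\bar S$ increases by at most $\eta$ between neighbors.

By (18), Markov's inequality and a union bound, $|S^R/\bar S(R)-1|\le\eta$ on the whole grid with probability $1-O(\eta\log T)$. On this event, monotonicity gives $|r^R-\log\bar S(R)|=O(\eta)$ for every $R$. Off the event, the difference is at most $d\log(T+1)$.

Finally, (18) gives $\log\bar S(R)=\log\Lambda(T,R)+O(N^{-1/3})$. Thus
$$\mathbf E\sup_R|r^R-\log\Lambda(T,R)|=O(\eta\log^2T),$$
and Theorem 5 holds with $\varepsilon=\delta/10$. ■

### 3.3. Proof of Theorem 6

Let $d\ge3$. By definition,
$$\Phi(\rho)=\Psi(\rho)+\frac{2\kappa}{d-2}(\rho\wedge1)^{d/2-1}.$$
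The estimate for $\rho\le1$ follows from Lemma 8(ii), and the estimate for $\rho\ge1$ from Theorem 5.

By (8), $J(R)=\frac{2\kappa}{d-2}R^{d/2-1}(1+O(R^{-1/2}))$ for $R\ge1$. Hence
$$\Lambda(T,R)-T^{d-1}\Phi(R/T)=O\big(Z\,(R\wedge T)^{-1/2}\big).\tag{19}$$
In particular $\Phi(\rho)=\lim_TT^{1-d}\mathbf ES^{\rho T}$. So $\Phi$ is nondecreasing, and $\Phi(\rho)\asymp(\rho\wedge1)^{d/2-1}$. Both terms on the left of (19) are therefore of order $Z$. Taking logarithms and applying Theorem 5 gives the regret formula. Identity (10) is proved in Appendix A.

For $d=2$, (8) gives $J(R)=\kappa\log R+j_0+O(1/R)$, and we showed above that $\Psi$ is bounded. Substituting into Theorem 5 proves (ii). ■

## Appendix A. The Constant for Unbounded Weights

We prove (10) for $d\ge3$. Fix $4\le a<\rho<\infty$ and put $R=\rho T$. Let $\pi_y$ be the probability measure on $B_R$ with density proportional to $L_y$. By the definition of $q_R$ and Lemma 9,
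$$\int_a^\rho\psi(\beta,\rho)\,d\beta=\lim_{T\to\infty}T^{1-d}\,\mathbf E\sum_y\pi_y(\|w\|>aT)\,\sup_{B_R}L_y.\tag{20}$$

*Splitable sequences.* The function $L_y$ increases in the direction $u_y$. The ball $B_R$ contains at least $c\rho/a$ translates of $B_{aT}$ in this direction with disjoint interiors. Hence $\pi_y(B_{aT})=O(a/\rho)$. By (5), these sequences contribute $2/(d-1)!+O(a/\rho)$ to (20).

*Nonsplitable sequences.* Put $R'=\sqrt a\,T$. By (5), the sequences with $\sup_{B_R}L_y\le e\sup_{\|w\|>R'}L_y$ contribute $O(a^{-1/2})$.

For any other sequence, let $\hat w$ maximize $L_y$ on $B_R$, and set
$$E_j=\{w\in B_R:\ L_y(w)\ge e^{-j}L_y(\hat w)\},\qquad j\ge1.$$
Then $E_1\subset B_{R'}$. Log-concavity gives $E_j\subset\hat w+j(E_1-\hat w)$, so $E_j\subset B_{2jR'}$ and $|E_j|\le j^d|E_1|$. Therefore
$$\pi_y(\|w\|>aT)\le\sum_{j\ge\lfloor\sqrt a/2\rfloor}e^{1-j}(j+1)^d=O(a^{-1/2}).$$
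Since $\mathbf ES^R=O(T^{d-1})$, these sequences also contribute $O(a^{-1/2})$. We have shown that
$$\Phi(\rho)=\int_0^a\psi(\beta,\rho)\,d\beta+\frac2{(d-1)!}+O\big(a/\rho+a^{-1/2}\big).$$

As $\rho\to\infty$, the numerator and denominator of $Q_{\{0<b\le\rho\}}(F_{u,\beta})$ increase to their values at $\rho=\infty$. The numerator is at most one, so the ratio converges as well. By (9) and dominated convergence, $\psi(\beta,\rho)\to\psi(\beta,\infty)$ boundedly on compact subsets of $(0,\infty)$. Near zero, Lemma 8(ii) gives $\int_0^{\beta_0}\psi(\beta,\rho)\,d\beta=O(\beta_0^{d/2-1})$ uniformly in $\rho$.

We may thus let $\rho\to\infty$ and then $a\to\infty$, which yields (10). The integral in (10) is finite because $\Phi(\infty)$ is finite, and positive by Lemma 8(ii) with $\rho=\infty$. ■
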